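# Zero-Sum Differential Games with Continuous and Impulse Controls: Open-Loop Nash-Equilibrium in Mixed Strategies and Its HJBI Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with deterministic finite-horizon zero-sum differential games in which both players may use continuous and impulse controls, and neither observes the play. The data are Lipschitz, the drift and the gains are bounded, and each impulse cost is comparable to a positive coercive function of the impulse. Continuous controls are relaxed, with compact action sets. Simultaneous impulses are executed in turn, the minimizer's first. Jumps and costs may depend on the state, and no relation between the costs of the two players is assumed.

We prove that a Nash-equilibrium exists in mixed strategies, and that time discretization approximates the value at first order, which is sharp. Under the usual no terminal impulse condition, we characterize the value by a double-obstacle Hamilton-Jacobi-Bellman-Isaacs (HJBI) equation. Its state variable is a matrix indexed by the private types of the players, and its test functions are additive over types. This equation has a unique viscosity solution even when the classical equation on $\mathbb R^n$ has several. If the minimizer's impulse instead cancels a simultaneous impulse of the maximizer, the value may fail to exist. Finally, we solve a portfolio rebalancing game explicitly.

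**MS Classifications (2020):** 49N70, 49N25, 49L25, 91A23, 91A55.

## 1 Introduction

In a differential game (DG) with impulse controls, the players steer a state continuously and can also make it jump, at a price. The basic questions are whether a Nash-equilibrium (NE) exists and which equation determines its payoff. We answer both for zero-sum games in which the controls are chosen in advance.

### 1.1 Continuous and Impulse Controls Differential Game

Between impulses, the state $y(s)\in\mathbb R^n$ follows
$$\dot y(s)=b\bigl(s,y(s);\theta(s),\zeta(s)\bigr).$$
The maximizing player chooses $\theta(\cdot)$ and impulses $\xi_m$ at dates $\tau_m$. Such an impulse sends $y$ to $y+g_\xi(\tau_m,y;\xi_m)$ and costs him $c(\tau_m,y;\xi_m)$. The minimizing player chooses $\zeta(\cdot)$ and impulses $\eta_k$ at dates $\rho_k$, with jumps $g_\eta$ and costs $\chi$. There is a running gain $f$ and a terminal gain $G$.

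El Asri and Lalioui [7] introduced this game, without the control $\zeta$, to model a market playing against an investor.

### 1.2 HJBI Equation and Open-Loop Equilibria

An NE in the sense of [7, Definition 5.1] is a pair of controls from which neither player gains by deviating. It is thus an *open-loop* equilibrium. The proposal of [7] is to obtain it from the equation
$$\max\Bigl\{\min\Bigl[-\partial_sv-\sup_\theta\{Dv\cdot b+f\},\ v-\mathcal H^c_{\sup}v\Bigr],\ v-\mathcal H^\chi_{\inf}v\Bigr\}=0,\qquad v(T,\cdot)=G,\tag{1.1}$$
where $\mathcal H^c_{\sup}v=\sup_\xi\{v(s,y+g_\xi)-c\}$ and $\mathcal H^\chi_{\inf}v=\inf_\eta\{v(s,y+g_\eta)+\chi\}$. We omit the discount factor, which can be absorbed into the data.

This cannot work in general. In the example of Section 6 there is no NE in pure controls, and (1.1) can have several solutions.

The players must therefore randomize, and this changes the state variable. After a while each player knows something that the other does not, namely his own past. The position of the game is then a *matrix* of states, with one row for each past of the maximizer and one column for each past of the minimizer. The maximizer acts on rows and the minimizer on columns. We show that (1.1) becomes well posed when it is written on these matrices.

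### 1.3 Differential Games with Impulses and Games without Observation

Zero-sum games with impulses on both sides have mostly been studied with non-anticipative strategies, as in [5, 7, 8]. Their main difficulty is that the players may keep undoing each other's impulses. Cosso [5] excludes this by an inequality linking the two costs. No-free-loop conditions play the same role in [10, 12]. For open-loop play, Sadana, Reddy and Zaccour [15] give optimality conditions for pure equilibria when only one player uses impulses.

Mixed strategies for games without observation go back to silent duels [14] and, for continuous controls, to Wilson [21]. Impulses that do not commute make the payoff discontinuous in their dates, and discontinuous games need not have a value (Sion and Wolfe [17]). The one-sided perturbation used in Section 5 comes from the theory of such games (Dasgupta and Maskin [6], Reny [13]).

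Hamilton-Jacobi characterizations are known for randomized strategies with observed controls [2], for private initial information with observed controls [3], and for games with *one* blind player (Cardaliaguet and Souquière [4]). Taking the information structure as the state variable is an idea from repeated games [11]; see also [20]. The concavity of the value in the law of the maximizer's type goes back to Aumann and Maschler [1]. We know of no HJBI characterization for two blind players, even without impulses.

### 1.4 Contributions and Outline

Under the assumptions and conventions of Section 2, we prove the following.

1. The game has a value in mixed strategies, and games on a time grid of step $h$ approximate it within $Ch$ (Section 3).
2. Under the no terminal impulse condition, the value is the unique viscosity solution, in the sense of Definition 4.1, of an HJBI equation on matrices (Section 4). No Isaacs condition and no loop condition is needed.
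3. An exact NE exists in mixed strategies. This remains true with finitely many private observations whose noise has full support (Section 5.1).
4. With the cancellation rule of [7] the value may not exist. Under the no terminal impulse condition, only the initial instant can cause this (Section 5.2).

Section 6 treats the rebalancing game.

## 2 Game Problem Formulation and Preliminary Results

### 2.1 Zero-Sum Deterministic Differential Game Control Problem

Fix $T>0$. The following assumptions hold throughout.

- **[H$_{b,f}$]** The action sets $\Theta$ and $Z$ are non-empty compact metric spaces. The functions $b$ and $f$ are bounded and continuous on $[0,T]\times\mathbb R^n\times\Theta\times Z$, and Lipschitz in $(s,y)$ uniformly in $(\theta,\zeta)$.
- **[H$_g$]** The impulse sets $U$ and $V$ are closed, possibly empty, subsets of Euclidean spaces. The functions $g_\xi,g_\eta,c,\chi$ are continuous, and Lipschitz in $(s,y)$ uniformly for impulses in bounded sets.
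- **[H$_{c,\chi}$]** There are constants $0<c_0\le c_1$ and continuous functions $\varpi_U,\varpi_V\ge1$ with compact sublevel sets such that
$$c_0\varpi_U(\xi)\le c(s,y;\xi)\le c_1\varpi_U(\xi),\qquad c_0\varpi_V(\eta)\le\chi(s,y;\eta)\le c_1\varpi_V(\eta).$$
- **[H$_G$]** The function $G$ is bounded and Lipschitz.

Assumption H$_{c,\chi}$ covers fixed plus proportional costs on closed cones. It also covers compact impulse sets with costs that lie between two positive constants. Where stated, we add the *no terminal impulse* condition of [7]:

- **[H$_T$]** For all $y,\xi,\eta$,
$$G\bigl(y+g_\xi(T,y;\xi)\bigr)-c(T,y;\xi)\le G(y)\le G\bigl(y+g_\eta(T,y;\eta)\bigr)+\chi(T,y;\eta).$$

Let $\bar\Theta$ and $\bar Z$ be the sets of probability measures on $\Theta$ and $Z$. We extend $b$ and $f$ to $\bar\Theta\times\bar Z$ by integration.

**Definition 2.1 (Controls).** A control $\psi$ of the maximizer on $[t,T]$ consists of a measurable map $\theta:[t,T]\to\bar\Theta$ and a finite list $(\tau_m,\xi_m)$, with non-decreasing dates in $[t,T]$ and $\xi_m\in U$. Its *size* is $N(\psi)=\sum_m\varpi_U(\xi_m)$. Controls $\omega=(\zeta,(\rho_k,\eta_k))$ of the minimizer and their size $N(\omega)$ are defined likewise.

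Each player's impulses are executed in the order of his list. The two lists are merged by the rule
$$\eta_k\text{ is executed before }\xi_m\iff\rho_k\le\tau_m.\tag{2.1}$$
Starting from the state $x$ at time $t$, the payoff is
$$J(t,x;\psi,\omega)=\int_t^Tf\,ds-\sum_mc(\tau_m,\cdot\,;\xi_m)+\sum_k\chi(\rho_k,\cdot\,;\eta_k)+G(y(T)).$$
Each cost is evaluated at the state just before its impulse, and $y(T)$ is the state after all impulses. With $M=T\|f\|_\infty+\|G\|_\infty$, we have
$$-M-c_1N(\psi)+c_0N(\omega)\le J\le M-c_0N(\psi)+c_1N(\omega).\tag{2.2}$$

We give $\theta(\cdot)$ the weak topology of the measure $ds\,\theta(s)$ on $[t,T]\times\Theta$. This topology is compact and metrizable, and integrals of bounded Carathéodory functions are continuous for it [19]. Controls converge when their number of impulses is eventually constant and all their components converge. The size is then continuous, and the controls of size at most $N$ form a compact set.

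**Definition 2.2 (Configurations and Mixed Strategies).** A *configuration* $\mathbf x=(p,q,X)$ consists of two finite probability vectors $p=(p_i)$ and $q=(q_j)$ with positive entries, and a matrix $X=(X_{ij})$ of points of $\mathbb R^n$. A *mixed strategy* $\mu=(\mu_i)$ of the maximizer assigns to each row a Borel probability on his controls, with finite mean size. Mixed strategies $\nu=(\nu_j)$ of the minimizer are indexed by the columns. The payoff is
$$\mathbf J(t,\mathbf x;\mu,\nu)=\sum_{i,j}p_iq_j\iint J(t,X_{ij};\psi,\omega)\,\mu_i(d\psi)\,\nu_j(d\omega).$$

Thus a row and a column are drawn independently. The maximizer learns the row and the minimizer the column. A known initial state is a $1\times1$ configuration.

**Definition 2.3 (Value and Nash-Equilibrium).** The game has the *value* $W(t,\mathbf x)$ if
$$\sup_\mu\inf_\nu\mathbf J=\inf_\nu\sup_\mu\mathbf J=W(t,\mathbf x).$$
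A strategy is *$\varepsilon$-optimal* if it guarantees the value up to $\varepsilon$. An *NE* is a pair of $0$-optimal strategies.

A *profile* is a strategy that assigns a single control to each row, or to each column. To *split* a row is to replace it by finitely many copies with the same total weight, and similarly for a column. A finitely supported strategy is a profile on a split configuration.

### 2.2 Preliminary Estimates

**Lemma 2.1 (Estimates on the Trajectories).** Consider two plays on $[t,t']$, from $x$ and $x'$, with controls of size at most $N$. Suppose that they execute the same impulses in the same order, at dates that differ by at most $\delta$. Let $y$ be the first trajectory, let $(\theta,\zeta)$ and $(\theta',\zeta')$ be the continuous controls, and put $F=(b,f)$ and
$$e=\sup_{s}\Bigl|\int_t^s\bigl[F(r,y(r);\theta(r),\zeta(r))-F(r,y(r);\theta'(r),\zeta'(r))\bigr]dr\Bigr|.$$
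Then the final states and the accumulated payoffs differ by at most $C_N(|x-x'|+\delta+e)$. The same bound holds if the second play uses data within $\delta$ of the original ones.

*Proof.* Add the accumulated payoff to the state as one more coordinate. Let $d_k$ and $d'_k$ be the dates of the $k$-th impulse in the two plays, completed by the endpoints $t$ and $t'$. Let $a_k$ be the distance between the two states just after that impulse.

Each of the intervals $[d_k,d_{k+1}]$ and $[d'_k,d'_{k+1}]$ has length at most $2\delta$ outside the other, and there the state moves at bounded speed. On their common part Gronwall's lemma applies. The jumps and costs are Lipschitz, so $a_{k+1}\le C(a_k+\delta+e)$. A perturbation of the data adds $C\delta$. There are at most $2N$ impulses, and the claim follows. ∎

If the impulse values of the second play merely converge to those of the first, the induction gains terms that tend to zero. Also, $e\to0$ when one continuous control converges and the other is fixed. Hence, *as long as the order of execution does not change, $J$ is continuous in each player's control*. For a given order, $J$ is separately continuous in $\zeta$ and in all the other variables taken together, so $J$ is Borel.

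Put
$$\bar N=\frac{2M}{c_0}+1,\qquad N_0=\frac{2M+c_1\bar N}{c_0}.$$
Call $\mu$ *lean* if $\sum_ip_i\int N\,d\mu_i\le\bar N$, and similarly for $\nu$. The next lemma replaces the no-free-loop condition.

**Lemma 2.2.** Against a lean strategy, each row or column of the opponent does worse with a control of size larger than $N_0$ than with a control without impulses.

*Proof.* Let $\nu$ be lean. By (2.2), a row that uses a control of size larger than $N_0$ gets less than $M-c_0N_0+c_1\bar N=-M$. Without impulses it gets at least $-M$. The other case is symmetric. ∎

## 3 Discrete Approximation and Dynamic Programming

### 3.1 Convergence of the Approximate Value Function

Let $t<T$, and divide $[t,T]$ into equal steps of length $h$. A *grid control* has size at most $N_0$, impulse dates on the grid, and a continuous control that is constant on each step.

The grid controls of each player form a compact set, and $J$ is jointly continuous on the product of these sets. A continuous bi-affine function on a product of compact convex sets has a saddle point [16]. So the game restricted to grid controls has a value $W_h(t,\mathbf x)$ and optimal mixed strategies $\mu^h,\nu^h$.

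Call a strategy *simple* if it is lean and carried by finitely many controls of one grid.

**Theorem 3.1.** The value $W(t,\mathbf x)$ exists. There is a constant $C$, independent of $t$, $\mathbf x$ and $h$, such that
$$|W_h(t,\mathbf x)-W(t,\mathbf x)|\le Ch.$$
The strategies $\mu^h,\nu^h$ are lean and $Ch$-optimal in the unrestricted game. For every $\varepsilon>0$, both players have simple $\varepsilon$-optimal strategies.

*Proof.* **Step 1.** By (2.2), playing without impulses shows that $|W_h|\le M$. Against $\nu^h$, a maximizer without impulses gets at least $-M+c_0\sum_jq_j\int N\,d\nu^h_j$, and at most $W_h$. So the mean size of $\nu^h$ is at most $2M/c_0$. The same holds for $\mu^h$. By Lemma 2.2, only replies of size at most $N_0$ need to be considered.

**Step 2.** Let $\psi$ have size at most $N_0$. Define the grid control $\psi^h$ by rounding its dates *down* and averaging $\theta$ over each step. Let $\omega$ be a grid control. For a grid date $\rho$, the inequality $\rho\le\tau$ is unaffected by rounding $\tau$ down. Hence $(\psi,\omega)$ and $(\psi^h,\omega)$ have the same order of execution.

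We estimate $e$ for these two plays. On a step with no impulse in its interior, $(r,y(r))$ varies by $O(h)$ and $\zeta$ is constant. Since $F$ is affine in $\theta$, such a step contributes $O(h^2)$. There are at most $N_0$ other steps and one incomplete step, and each contributes $O(h)$. Lemma 2.1 gives $|J(\psi,\omega)-J(\psi^h,\omega)|\le Ch$, so
$$\sup_\mu\mathbf J(\mu,\nu^h)\le W_h+Ch.$$

For a grid date $\tau$, the inequality $\rho\le\tau$ is unaffected by rounding $\rho$ *up*. The same argument gives $\inf_\nu\mathbf J(\mu^h,\nu)\ge W_h-Ch$. As $h$ is arbitrarily small, the value exists and the estimates follow.

**Step 3.** Move the mass of $\mu^h$ and $\nu^h$ to fine finite nets of the sets of grid controls. By uniform continuity, the new strategies are lean and $h$-optimal in the grid game. Step 2 applies to them. ∎

### 3.2 Regularity Results and Dynamic Programming Principle

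The *row law* of $\mathbf x$ is $\sum_ip_i\delta_{X_{i\cdot}}$. We set
$$W(T,\mathbf x)=\mathbf G(\mathbf x):=\sum_{i,j}p_iq_jG(X_{ij}).$$

**Proposition 3.1.** The function $W$ is bounded by $M$ and is unchanged by splitting rows or columns. For fixed $q$, it is a concave function of the row law. If H$_T$ holds, then for $t,t'\in[0,T]$,
$$|W(t,p,q,X)-W(t',p,q,X')|\le C\Bigl(|t-t'|+\sum_{i,j}p_iq_j\min\{1,|X_{ij}-X'_{ij}|\}\Bigr).\tag{3.1}$$

*Proof.* The bound follows from $|W_h|\le M$. We have
$$W(t,\mathbf x)=\inf_\nu\sum_ip_i\sup_\psi\sum_jq_j\int J(t,X_{ij};\psi,\omega)\,\nu_j(d\omega),$$
an infimum of linear functions of the row law. This gives the concavity and the invariance for rows. Columns are symmetric.

By Theorem 3.1, $W$ is also the value of the game restricted to sizes at most $N_0$. There $J$ is bounded and uniformly Lipschitz in $x$, which gives (3.1) for $t=t'$.

For $t,t'<T$, map both time intervals affinely onto $[0,1]$. The two games then have the same controls, and data within $C|t-t'|$ of each other. Lemma 2.1 applies.

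Finally, suppose that the minimizer uses no impulse. Postponing all of the maximizer's impulses to $T$ and iterating H$_T$ gives $J\le G(x)+C(T-t)$. Together with the symmetric bound, this settles the case $t'=T$. ∎

Given two profiles and $t<t'<T$, write $K$ for the mean payoff accumulated on $[t,t')$. Write $\mathbf x'$ for the configuration reached just before the impulses of date $t'$.

**Proposition 3.2 (Dynamic Programming Principle).** Let $\varepsilon>0$.

1. For every profile of the minimizer, there are a splitting of the rows and a profile of the maximizer, with sizes at most $N_0$, such that $W(t,\mathbf x)\le K+W(t',\mathbf x')+\varepsilon$.
2. For every profile of the maximizer, there are a splitting of the columns and a profile of the minimizer, with sizes at most $N_0$, such that $W(t,\mathbf x)\ge K+W(t',\mathbf x')-\varepsilon$.

*Proof.* Take a simple $\varepsilon/2$-optimal strategy of the maximizer, seen as a profile on a splitting. Its restriction to $[t',T]$ is a strategy in the game that starts from $(t',\mathbf x')$. Hence some profile of the minimizer holds it to at most $W(t',\mathbf x')+\varepsilon/2$. Concatenating the given profile with this one proves the first claim. The second is symmetric. ∎

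## 4 Viscosity Characterization of the Value Function

In this section we assume H$_T$.

### 4.1 Hamilton-Jacobi-Bellman-Isaacs Equation

For a matrix $P=(P_{ij})$ of vectors, the Hamiltonian is
$$\mathbf H(s,\mathbf x,P)=\max_{(\theta_i)}\min_{(\zeta_j)}\sum_{i,j}\bigl\{P_{ij}\cdot b(s,X_{ij};\theta_i,\zeta_j)+p_iq_jf(s,X_{ij};\theta_i,\zeta_j)\bigr\},$$
with $\theta_i\in\bar\Theta$ and $\zeta_j\in\bar Z$. The maximum and the minimum commute by the minimax theorem. We write
$$\mathcal Lv=-\partial_sv-\mathbf H(s,\mathbf x,D_Xv).$$

A *word* is a finite, possibly empty, list of impulses of one player, executed at a single date $s$. We write $y^\xi$ for the state produced from $y$ by the word $\xi$, and $c(s,y;\xi)$ for its total cost. A word acts on a row or a column entry by entry.

Let $\boldsymbol\xi=(\xi_i)$ assign a word to each row, not all empty. Let $\mathbf x^{\boldsymbol\xi}$ be the resulting configuration, and put
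$$\mathbf c(s,\mathbf x;\boldsymbol\xi)=\sum_{i,j}p_iq_jc(s,X_{ij};\xi_i),\qquad p(\boldsymbol\xi)=\sum_{i:\,\xi_i\neq\emptyset}p_i.$$
Define $\mathbf x^{\boldsymbol\eta}$, $\boldsymbol\chi$ and $q(\boldsymbol\eta)$ in the same way for columns. The two obstacle operators are
$$\mathcal G^cv=\inf_{\boldsymbol\xi}\frac{v(s,\mathbf x)-v(s,\mathbf x^{\boldsymbol\xi})+\mathbf c(s,\mathbf x;\boldsymbol\xi)}{p(\boldsymbol\xi)},\qquad
\mathcal G^\chi v=\sup_{\boldsymbol\eta}\frac{v(s,\mathbf x)-v(s,\mathbf x^{\boldsymbol\eta})-\boldsymbol\chi(s,\mathbf x;\boldsymbol\eta)}{q(\boldsymbol\eta)},$$
with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. Our equation is
$$\max\bigl\{\min[\mathcal Lv,\ \mathcal G^cv],\ \mathcal G^\chi v\bigr\}=0,\qquad v(T,\cdot)=\mathbf G.\tag{HJBI}$$

Fix $0\le t_0<t_1\le T$ and a vector $q$. A *row test function* has the form
$$\Phi(s,\mathbf x)=\sum_ip_i\varphi(s,X_{i\cdot}),$$
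where $\varphi$ is $C^2$ and bounded together with its first two derivatives. Its domain consists of all $s\in[t_0,t_1]$ and all configurations with column weights $q$, with any number of rows. The quotient in $\mathcal G^c\Phi$ is an average over the rows that act, so
$$\mathcal G^c\Phi(s,\mathbf x)=\min_i\inf_{\xi\ne\emptyset}\Bigl\{\varphi(s,X_{i\cdot})-\varphi(s,X_{i\cdot}^\xi)+\sum_jq_jc(s,X_{ij};\xi)\Bigr\}.\tag{4.1}$$
*Column test functions* $\sum_jq_j\varphi(s,X_{\cdot j})$ are defined symmetrically, with $p$ fixed. They satisfy the analogue of (4.1) for $\mathcal G^\chi$.

Row test functions are linear in the row law, which suits a concave function touched from above. Extrema over configurations need not be attained, so we use sequences, as in Feng and Kurtz [9].

**Definition 4.1 (Viscosity Solution).** Let $v(s,\mathbf x)$ be bounded, unchanged by splitting rows or columns, and uniformly continuous in $s$, uniformly in $\mathbf x$.

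1. It is a *sub-solution* if $v(T,\cdot)\le\mathbf G$ and, for every row test function $\Phi$ and every sequence $(s_k,\mathbf x_k)$ maximizing $v-\Phi$ with $\sup_ks_k<t_1$,
$$\limsup_k\ \max\bigl\{\min[\mathcal L\Phi,\ \mathcal G^c\Phi],\ \mathcal G^\chi v\bigr\}(s_k,\mathbf x_k)\le0.$$
2. It is a *super-solution* if $v(T,\cdot)\ge\mathbf G$ and, for every column test function $\Phi$ and every sequence $(s_k,\mathbf x_k)$ minimizing $v-\Phi$ with $\sup_ks_k<t_1$,
$$\liminf_k\ \max\bigl\{\min[\mathcal L\Phi,\ \mathcal G^cv],\ \mathcal G^\chi\Phi\bigr\}(s_k,\mathbf x_k)\ge0.$$
3. It is a *solution* if it is both.

A player can act on an arbitrarily small fraction of his types. His own obstacle is therefore a constraint on a derivative, and it is read on the test function.

### 4.2 Existence of Viscosity Solutions for the HJBI Equation

**Theorem 4.1.** The value $W$ is a viscosity solution of (HJBI).

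*Proof.* Proposition 3.1 gives the required regularity. Below, $\varepsilon_k>0$ tends to zero and bounds the distance of $(W-\Phi)(s_k,\mathbf x_k)$ from the extremum. The number $h$ is small, with $\sup_ks_k+h<t_1$. Constants may depend on $\Phi$, but not on $k$ or $h$.

**Step 1 (The minimizer's obstacle).** By (2.1), the minimizer can execute $\boldsymbol\eta$ before anything else and then play nearly optimally. So $W(s,\mathbf x)\le W(s,\mathbf x^{\boldsymbol\eta})+\boldsymbol\chi$ for $s<T$. That is, $\mathcal G^\chi W\le0$.

**Step 2 (Sub-solution).** Suppose that $\mathcal L\Phi\ge\kappa$ and $\mathcal G^c\Phi\ge\kappa$ along a maximizing sequence, for some $\kappa>0$. Write $\mathbf x_k=(p,q,X)$, and choose $(\zeta_j)$ optimal in the min-max form of $\mathbf H$. Put
$$\ell_i=\partial_s\varphi(s_k,X_{i\cdot})+\max_{\theta}\sum_j\bigl\{D_j\varphi(s_k,X_{i\cdot})\cdot b(s_k,X_{ij};\theta,\zeta_j)+q_jf(s_k,X_{ij};\theta,\zeta_j)\bigr\}.$$
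Then $|\ell_i|\le C$ and $\sum_ip_i\ell_i=-\mathcal L\Phi\le-\kappa$.

Let column $j$ use the constant control $\zeta_j$ and no impulse on $[s_k,s_k+h)$. Proposition 3.2(1) and the maximizing property give
$$-2\varepsilon_k\le K+\Phi(s_k+h,\mathbf x')-\Phi(s_k,\mathbf x_k).$$
The right-hand side is an average over the split rows. A copy of row $i$ that uses no impulse contributes at most $h\ell_i+Ch^2$, by the chain rule.

If a copy does use impulses, move them all to the date $s_k$. By Lemma 2.1 and (4.1), it contributes at most $-\kappa+Ch$. This is less than $h\ell_i$ for small $h$.

Hence $-2\varepsilon_k\le-\kappa h+Ch^2$, which is false for a fixed small $h$ and large $k$. Together with Step 1, this proves the sub-solution property.

**Step 3 (Super-solution).** If the property fails, there are $\kappa>0$ and a minimizing sequence along which $\mathcal G^\chi\Phi\le-\kappa$, and either $\mathcal L\Phi\le-\kappa$ or $\mathcal G^cW\le-\kappa$. The first alternative is excluded by Step 2 with the players exchanged.

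Consider the second alternative. The vector $p$ is now fixed. Put $W_k=W(s_k,\mathbf x_k)$ and $\kappa'=\frac\kappa2\min_ip_i$. For each $k$ there is $\boldsymbol\xi$ with
$$W(s_k,\mathbf x_k^{\boldsymbol\xi})-\mathbf c(s_k,\mathbf x_k;\boldsymbol\xi)\ge W_k+\kappa'.\tag{4.2}$$
Since $\mathbf c\le2M$, the words in $\boldsymbol\xi$ have sizes bounded independently of $k$.

Let $a\in(0,1)$. Split row $i$ into an idle copy of weight $(1-a)p_i$ and an active copy of weight $ap_i$, which executes $\xi_i$ at the date $s_k$. The maximizer uses no other impulse, and any continuous control. Apply Proposition 3.2(2) on $[s_k,s_k+h)$, and then the concavity of $W$ in the row law. This gives
$$W_k+\varepsilon_k\ge(1-a)A_0+aA_1.$$
Here $A_0$ and $A_1$ are the values of $K+W(s_k+h,\mathbf x')$ when all rows are idle and when all rows are active, against the same profile of the minimizer.

Let $\pi$ be the total weight of the columns that use an impulse on $[s_k,s_k+h)$. Against idle rows, each such column increases the sum of the payoff and $\varphi$ by at least $\kappa-Ch$, because $\mathcal G^\chi\Phi\le-\kappa$. Every other column changes this sum by at most $Ch$. The minimizing property gives
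$$A_0\ge W_k-\varepsilon_k+\kappa\pi-Ch.$$

Against active rows, the columns without impulses end within $Ch$ of the corresponding columns of $\mathbf x_k^{\boldsymbol\xi}$. The remaining columns have weight $\pi$ and bounded payoffs. By (3.1) and (4.2),
$$A_1\ge W_k+\kappa'-C(\pi+h).$$

The constant $C$ does not depend on $a$. Choose $a$ so that $aC\le(1-a)\kappa$. The last three displayed inequalities then give $2\varepsilon_k\ge a\kappa'-Ch$. This is false for small $h$ and large $k$. ∎

### 4.3 Uniqueness of Viscosity Solutions for the HJBI Equation

**Theorem 4.2 (Comparison Theorem).** If $u$ is a sub-solution and $v$ a super-solution of (HJBI), then $u\le W\le v$.

*Proof.* We build test functions from the best reply to a nearly optimal strategy. We first prove $v\ge W$.

**Step 1 (The best reply).** Fix $t<T$, $\mathbf x$ and $\varepsilon>0$. After splitting the rows, which changes neither $v$ nor $W$, the maximizer has an $\varepsilon$-optimal profile $(\psi_i)$ of grid controls. Let $t=d_0<\dots<d_r=T$ be the grid. From now on $p$ is fixed.

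For a column $z=(z_i)$, define
$$B(s,z)=\inf_\omega\sum_ip_iJ\bigl(s,z_i;\psi_i|_{[s,T]},\omega\bigr).$$
For a function $\beta$ of a column, write $\langle\beta\rangle=\sum_jq_j\beta(X_{\cdot j})$. Then $\langle B(t,\cdot)\rangle\ge W-\varepsilon$ at $(t,\mathbf x)$. So it suffices to prove, by backward induction on $k$, that
$$v(d_k,\cdot)\ge\langle B(d_k,\cdot)\rangle\quad\text{on all configurations with row weights }p.\tag{4.3}$$
For $k=r$ this follows from H$_T$, which gives $B(T,z)\le\sum_ip_iG(z_i)$.

Assume (4.3) for $k+1$. Let $\boldsymbol\xi=(\xi_i)$ be the words of the profile at $d_k$, and let $\theta_i$ be its continuous controls on the following step. On $[d_k,d_{k+1})$, define $\tilde B$ like $B$, but with $\boldsymbol\xi$ deleted.

By (2.2), $B$ and $\tilde B$ are bounded, and only controls $\omega$ of bounded size matter. By Lemma 2.1, both functions are Lipschitz in $z$. The function $\tilde B$ is also Lipschitz in $s$. Indeed, for $s<s'<d_{k+1}$, postponing the impulses of $[s,s')$ to $s'$ does not change the order of execution.

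Write $\chi_p(s,z;\eta)=\sum_ip_i\chi(s,z_i;\eta)$. The minimizer can begin with any word $\eta$, so
$$\tilde B(s,z)\le\tilde B(s,z^\eta)+\chi_p(s,z;\eta),\quad\text{and likewise for }B.\tag{4.4}$$
He can also wait, using a constant control $\zeta$. Hence, wherever $\tilde B$ is differentiable,
$$\partial_s\tilde B+\sum_i\bigl\{D_i\tilde B\cdot b(s,z_i;\theta_i,\zeta)+p_if(s,z_i;\theta_i,\zeta)\bigr\}\ge0\quad\text{for all }\zeta.\tag{4.5}$$
Waiting at the two ends of the step gives
$$\tilde B(d_{k+1}^-,z)\le B(d_{k+1},z),\qquad B(d_k,z)\le\tilde B\bigl(d_k,(z_i^{\xi_i})_i\bigr)-\sum_ip_ic(d_k,z_i;\xi_i).\tag{4.6}$$

**Step 2 (Between two grid dates).** Mollify $\tilde B$ at scale $\delta$, forward in time. We obtain a smooth function $\tilde B^\delta$ for $s\in[d_k,d_{k+1}-\delta]$. It is within $C\delta$ of $\tilde B$, so it satisfies (4.4) up to $C\delta$. It also satisfies (4.5) up to $C\delta$, because (4.5) is linear for each $\zeta$ and has Lipschitz coefficients.

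For $a\in(0,1)$, put
$$\varphi=(1-a)\tilde B^\delta-a(\|f\|_\infty+1)(d_{k+1}-s),\qquad\Phi=\langle\varphi\rangle.$$
If $\delta$ is small compared with $a$, then everywhere
$$\mathcal L\Phi\le-a/2,\qquad\mathcal G^\chi\Phi\le-ac_0/2.$$
Since $v$ is a super-solution, the dates of any sequence minimizing $v-\Phi$ must converge to $d_{k+1}-\delta$.

Let $m_v$ be a modulus of continuity of $v$ in time. The induction hypothesis and the first inequality in (4.6) now give
$$\inf(v-\Phi)\ge-C(a+\delta)-m_v(\delta).$$
Letting $\delta\to0$ and then $a\to0$, we get
$$v(s,\cdot)\ge\langle\tilde B(s,\cdot)\rangle\quad\text{for }s\in[d_k,d_{k+1}).\tag{4.7}$$

**Step 3 (At a grid date).** If all the words $\xi_i$ are empty, (4.7) contains (4.3). Otherwise let $\beta=B(d_k,\cdot)$, and let $\beta^\delta$ be its mollification. On $[d_k,d_{k+1}]$, take
$$\varphi(s,z)=(1-a)\beta^\delta(z)-L(s-d_k),\qquad\Phi=\langle\varphi\rangle,$$
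with $L$ large. A sequence $(s_l,\mathbf x_l)$ minimizing $v-\Phi$ eventually satisfies $s_l\le d_k+C/L<d_{k+1}$.

At such dates, consider $\varphi(s,z)-\varphi(s,z^\eta)-\chi_p(s,z;\eta)$ for a non-empty word $\eta$. If the size of $\eta$ exceeds $1+2\|\beta\|_\infty/c_0$, this quantity is at most $-c_0$. For the other words it is at most $-ac_0+C\delta+C/L$, by (4.4) at $d_k$ and the Lipschitz continuity of the data in time. So $\mathcal G^\chi\Phi\le-ac_0/2$ there, once $\delta$ and $1/L$ are small compared with $a$.

The super-solution property forces $\liminf_l\mathcal G^cv(s_l,\mathbf x_l)\ge0$. With (4.7) and the second inequality in (4.6), this yields
$$v(s_l,\mathbf x_l)\ge v(s_l,\mathbf x_l^{\boldsymbol\xi})-\mathbf c(s_l,\mathbf x_l;\boldsymbol\xi)-o(1)\ge\langle\beta\rangle(\mathbf x_l)-C/L-o(1).$$
Hence $\inf(v-\Phi)\ge-C(a+\delta+1/L)$. Evaluate at $s=d_k$, and let $L\to\infty$, $\delta\to0$ and $a\to0$ in turn. This proves (4.3), and so $v\ge W$.

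**Step 4 (The sub-solution).** Exchange the players. Fix an $\varepsilon$-optimal profile of grid controls for the minimizer, and let $B$ be the payoff of the best reply of a row. Steps 1 and 2 hold with the inequalities reversed, with one exception. The analogue of (4.4) holds for $\tilde B$, but may fail for $B(d_k,\cdot)$, because the maximizer does not move first.

That inequality was used only in Step 3, to make the obstacle of the test function strict. It is not needed now: a sub-solution satisfies $\limsup\mathcal G^\chi u\le0$ along every maximizing sequence allowed in Definition 4.1. Step 3 therefore applies with $\varphi=\beta^\delta+L(s-d_k)$, and gives $u\le W$. ∎

**Corollary 4.1.** Under the standing assumptions and H$_T$, the open-loop value $W$ is the unique viscosity solution of (HJBI) in the sense of Definition 4.1.

For $U=V=\emptyset$, the equation reduces to $\mathcal Lv=0$. It then characterizes the value of a classical DG between two blind players.

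## 5 Nash-Equilibrium

### 5.1 Existence

**Theorem 5.1.** For every $t<T$ and every configuration, the game has an NE in mixed strategies carried by controls of size at most $N_0$. Every weak limit point of $(\mu^h,\nu^h)$ as $h\to0$ is such an NE.

*Proof.* Limit points exist by compactness. Let $(\mu^*,\nu^*)$ be one, and work along the corresponding sequence. Let $D$ be the set of dates at which some $\nu^*_j$ has an impulse with positive probability. This set is countable.

Let $\psi=(\psi_i)$ be a profile with no date in $D\setminus\{T\}$. For $\nu_j^*$-almost every $\omega$, the order of execution of $(\psi_i,\omega')$ is constant for $\omega'$ near $\omega$. Indeed, there is no common date before $T$, and the maximizer's impulses at $T$ always come last. So $J(t,X_{ij};\psi_i,\cdot)$ is bounded and $\nu_j^*$-almost everywhere continuous. By weak convergence and Theorem 3.1,
$$\mathbf J(\psi,\nu^*)=\lim_{h\to0}\mathbf J(\psi,\nu^h)\le W.$$

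Now let $\psi$ be any profile. Postpone all its dates smaller than $T$ by $\delta$, and let $\delta\to0$ through values for which the new dates avoid $D$. For each fixed $\omega$, rule (2.1) gives the original order of execution once $\delta$ is small. Lemma 2.1 and dominated convergence give $\mathbf J(\psi,\nu^*)\le W$. Thus $\nu^*$ is optimal.

For $\mu^*$, advance the minimizer's dates larger than $t$, and note that his impulses at $t$ always come first. The same argument shows that $\mu^*$ is optimal. ∎

The method also allows noisy feedback. Divide $[t,T]$ into $L$ consecutive closed intervals, called stages. Between two stages, a pair of signals is drawn from a finite product set. The probability of each pair is a Lipschitz function of the current state and is at least $\lambda_0>0$. Each player sees only his own signal. A pure strategy assigns a control to each stage and each history of the player's own signals.

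**Corollary 5.1.** This game with private observations has an NE in mixed strategies.

*Proof.* A pure strategy is a finite family of controls. Let its size be the sum of their sizes. Every history of signals has probability at least $\lambda_0^L$. Hence the expected payoff satisfies (2.2), with $c_0\lambda_0^L$ in place of $c_0$.

The expected payoff is a finite sum of payoffs of plays, weighted by Lipschitz functions of the states at the ends of the stages. So it inherits the estimates and the continuity properties of Section 2.2. The proofs of Theorems 3.1 and 5.1 now apply, with dates rounded and shifted inside each stage. ∎

### 5.2 Other Rules for Simultaneous Impulses

In [7], an impulse of the minimizer *cancels* the maximizer's impulses of the same date, together with their costs. The next result covers this rule and any other.

**Theorem 5.2.** Assume H$_T$. Let $\tilde J$ be a Borel payoff with $|\tilde J|\le C(1+N(\psi)+N(\omega))$, equal to $J$ whenever the two controls have no impulse date in common. If the maximizer's dates are restricted to $(t,T]$, then the game with payoff $\tilde J$ has the value $W$. This remains true if both players are restricted to continuous controls with values in $\Theta$ and $Z$.

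*Proof.* Start from simple $\varepsilon$-optimal strategies for $J$, with $\varepsilon<1$. They stay lean under the changes below, so only replies of size at most $N_0$ matter for $J$.

**Step 1 (The maximizer).** Let a superscript $0$ denote the deletion of the impulses at $T$. By H$_T$,
$$J(\psi^0,\omega)\ge J(\psi^0,\omega^0)\ge J(\psi,\omega^0).$$
So we may assume that the maximizer's strategy has no impulse at $T$.

Replace each of his dates $\tau$ by $\sigma(\tau)=\tau+\delta(T-\tau)$, with one $\delta$ drawn uniformly from $(0,\varepsilon)$. We have
$$\rho\le\sigma(\tau)\iff\max\{t,\sigma^{-1}(\rho)\}\le\tau.$$
Every reply to the shifted strategy thus corresponds to a reply to the original one, with the same order and dates within $\varepsilon T$. By Lemma 2.1, the new strategy is $C\varepsilon$-optimal for $J$. Its dates lie in $(t,T)$ and have atomless laws, so it has the same guarantee for $\tilde J$.

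**Step 2 (The minimizer).** Use $\sigma(\rho)=\rho-\delta(\rho-t)$ and the equivalence
$$\sigma(\rho)\le\tau\iff\rho\le\min\{T,\sigma^{-1}(\tau)\}.$$
The new strategy is $C\varepsilon$-optimal for $J$. Its dates have no atom except at $t$, where the maximizer may not act. So it has the same guarantee for $\tilde J$.

**Step 3 (Ordinary controls).** Refine the grid to a mesh at most $\varepsilon^2$. On each new step, draw an action independently from the current value of the relaxed control. For a fixed reply, the integral defining $e$ in Lemma 2.1 is, at the grid dates, a sum of independent centered terms with total variance $O(\varepsilon^2)$. Doob's inequality gives $\mathbb E[e]\le C\varepsilon$, so the guarantees change by $O(\varepsilon)$. ∎

The restriction at the initial instant cannot be removed.

**Proposition 5.1.** There are data satisfying the standing assumptions and H$_T$ for which the game with the cancellation rule has no value in mixed strategies.

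*Proof.* Take $t=0$, $T=2$, $b=f=0$, $U=\{\mathsf a,\mathsf b\}$, $V=\{\mathsf e\}$ and $c=\chi=\frac1{100}+3(s-1)^+$.

The state records the word of executed impulses, starting from the empty word. Repetitions of $\mathsf e$ are ignored, and a second executed impulse of the maximizer leads to an absorbing state. Put
$$G(\mathsf{ae})=2,\qquad G(\mathsf{ea})=G(\mathsf b)=1,\qquad G(\mathsf{be})=G(\mathsf{eb})=-1,$$
and $G=0$ at the other states. Code the nine states by integers. Extend $G$ and the jump maps to $\mathbb R$ by linear interpolation, constant outside the range. Since $-1\le G\le2$, condition H$_T$ holds.

Let the minimizer play $\mathsf e$ at date $0$, play $\mathsf e$ at date $\delta$, or stay idle, with probabilities $\frac15,\frac15,\frac35$. Against a fixed control of the maximizer, and for small $\delta$, the values of $G$ are as follows.

| Maximizer | $\mathsf e$ at $0$ | $\mathsf e$ at $\delta$ | idle | mean |
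|---|---|---|---|---|
| no impulse | $0$ | $0$ | $0$ | $0$ |
| $\mathsf a$ at $0$ | $0$ | $2$ | $0$ | $2/5$ |
| $\mathsf a$ later | $1$ | $1$ | $0$ | $2/5$ |
| $\mathsf b$ at $0$ | $0$ | $-1$ | $1$ | $2/5$ |
| $\mathsf b$ later | $-1$ | $-1$ | $1$ | $1/5$ |
| two or more impulses | $\le1$ | $0$ | $0$ | $\le1/5$ |

By Fatou's lemma as $\delta\to0$, no mixed strategy of the maximizer guarantees more than $\frac25+\frac1{100}$.

Now let the maximizer play $\mathsf b$ at date $0$ or $\mathsf a$ at date $\delta$, with equal probabilities. Fix a control of the minimizer and take $\delta$ small. The two values of $G$ are $(0,1)$ if this control acts at $0$, $(-1,2)$ if it first acts later, and $(1,0)$ if it never acts. By Fatou's lemma again, no mixed strategy of the minimizer guarantees less than $\frac12-\frac1{100}$. ∎

**Remark 5.1.** Coercivity cannot be dropped from H$_{c,\chi}$ either. Keep the costs above, and take $U=V=[0,\infty)$, $g_\xi=\xi$, $g_\eta=-\eta$ and $G=\tanh$. This is the classical game of naming the larger number. One sufficiently large impulse beats any mixed strategy, so there is no value.

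## 6 Application to Portfolio Rebalancing

Let $y$ measure the distance of a portfolio from its target. A market shock sets $y=1$ and costs the market $c$. A rebalancing sets $y=0$ and costs the investor $\chi$. The investor fixes his calendar in advance and suffers the tracking loss $f(y)=\min\{y^+,1\}$. Thus $b=G=0$, $g_\xi=1-y$ and $g_\eta=-y$.

This is a finite-horizon, zero-sum form of the FlipIt game [18]. We start from $y=0$ at $t=0$, and we measure dates by the remaining time $r=T-s$.

**Proposition 6.1.** Let $0<\chi\le c<T\le2c$. The value is $\chi\log(T/c)$, and there is no NE in pure controls. An NE is as follows, where the value $0$ means no action.

- The market acts once, at a remaining time $R\in[0,T]$ with $\mathbb P(R>r)=\chi/\max\{r,c\}$ for $0\le r<T$.
- The investor acts once, at a remaining time $R'$ with density $1/r$ on $(c,T)$ and the rest of its mass at $0$.

If $T=2c$ and $h=c/k$, then $W_h-W\sim\chi h/(4c)$ as $k\to\infty$. So the order in Theorem 3.1 is sharp.

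*Proof.* Against $R'$, a first shock at $r$ earns
$$r-\mathbb E[R';R'<r]=r-(r-c)^+\le c.$$
A further shock at $r$ earns at most $r\,\mathbb P(R'\ge r)\le\mathbb E[R']=T-c\le c$. No shock earns more than it costs, so the payoff is at most $\chi\,\mathbb P(R'>0)=\chi\log(T/c)$.

Against $R$, an idle investor pays $\mathbb E[R]-c\,\mathbb P(R>0)=\chi\log(T/c)$. A rebalancing at $r$ saves at most $r\,\mathbb P(R>r)\le\chi$. So the pair is an NE.

Against a pure control of the market, the investor can rebalance just after each shock that occurs before $T$. Since $\chi\le c$, such a control guarantees at most $0$, and it is not optimal.

On the grid, round $R$ up, and give $R'$ the mass $h/r$ at each grid point $r\in[c,T)$. The same inequalities hold for grid controls, and they give
$$W_h=\chi\sum_{l=k}^{2k-1}\frac1l=\chi\Bigl(\log2+\frac1{4k}+O(k^{-2})\Bigr).\qquad∎$$

**Remark 6.1.** Let $c=\chi$. Then (1.1) has the two bounded Lipschitz viscosity solutions
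$$v_0=\min\{rf(y),c\},\qquad v_1=\max\{rf(y),r-c\}.$$
Indeed, both satisfy $\mathcal H^c_{\sup}v\le v\le\mathcal H^\chi_{\inf}v$. We have $\partial_rv_0\le f$, with equality where $v_0<\mathcal H^\chi_{\inf}v_0=c$. We have $\partial_rv_1\ge f$, with equality where $v_1>\mathcal H^c_{\sup}v_1=r-c$.

A discount factor $\lambda$ is restored by multiplying $f$, the costs and the solutions by $e^{\lambda s}$. The comparison result [7, Theorem 3.2] therefore needs an additional hypothesis. At the initial point the two solutions give $0$ and $T-c$. The equation on configurations has a single solution, and it gives the equilibrium payoff $c\log(T/c)$.

## 7 Conclusion

Under the assumptions of Section 2, zero-sum DGs with continuous and impulse controls have open-loop equilibria in mixed strategies, whatever the relation between the two costs. Grid games approximate the value at first order, and their equilibria accumulate only at equilibria. Under the no terminal impulse condition, the value is the unique solution of a double-obstacle equation on matrices of states.

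Two questions remain open. The first is to extend the HJBI characterization to games with private observations, for which Corollary 5.1 gives only existence. The second is whether the values of those games select a solution of (1.1) as the observations become frequent and accurate.
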